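# Sharp conditions for strong stationarity in optimal control of the obstacle problem with box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed, Tikhonov-regularized control of an upper obstacle problem subject to $u_a\le u\le u_b$. Wachsmuth showed in 2014 that local minimizers are strongly stationary under three conditions on the active sets, which follow from $u_a<0\le u_b$. In the same setting, we remove one of these conditions and replace the other two by a weaker one. For symmetric divergence-form operators with Lipschitz coefficients, $u_a<u_b$ and an open inactive set, the new condition cannot be weakened further: at a B-stationary control, it holds if and only if B-stationarity implies strong stationarity for every observation term. We then treat the cases $u_a\ge0$ and $u_b<0$ for such operators and for continuous data which satisfy a non-degeneracy and a connectedness assumption. Here, all local minimizers are strongly stationary for all observation terms if and only if strict complementarity holds at the admissible control of least norm. Under these assumptions and for $u_a\ge 0$, every local minimizer other than $u_a$ is strongly stationary.

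## 1. Introduction

The subject of this paper is the optimal control problem

$$
\begin{aligned}
\text{Minimize}\quad & j(y)+\frac\alpha2\|u\|_{L^2(\Omega)}^2\\
\text{such that}\quad & \mathcal Ay=u-\xi+f,\qquad 0\ge y-\psi\perp\xi\ge0,\\
\text{and}\quad & u_a\le u\le u_b\quad\text{a.e. in }\Omega,
\end{aligned}
\tag{P}
$$

posed for $(y,u,\xi)\in H_0^1(\Omega)\times L^2(\Omega)\times H^{-1}(\Omega)$ on a bounded open set $\Omega\subset\mathbb R^n$. Our standing assumptions are those of Wachsmuth [2014]. Thus $\alpha>0$, $j:H_0^1(\Omega)\to\mathbb R$ is Fréchet differentiable, and $\mathcal A:H_0^1(\Omega)\to H^{-1}(\Omega)$ is linear, bounded and coercive. Further, $f\in H^{-1}(\Omega)$, $\psi\in H^1(\Omega)$ and $\min\{\psi,0\}\in H_0^1(\Omega)$. The bounds $u_a\le u_b$ lie in $H^1(\Omega)$, with $u_a\equiv-\infty$ and $u_b\equiv+\infty$ also allowed.

Without control constraints, local minimizers are strongly stationary by Mignot [1976], see also Mignot and Puel [1984]. With control constraints, [Wachsmuth, 2014, Thm. 5.2] gives the same conclusion for a local minimizer $\bar u\in H_0^1(\Omega)$, provided that

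$$
u_b\ge0\ \text{ q.e. on }B,\qquad \operatorname{cap}(B\cap\{\bar u=u_a\})=0,\qquad \bar u=0\ \text{ q.e. on }A_s. \tag{1.1}
$$

Here $B$ is the biactive set and $A_s$ is the strictly active set. Condition (1.1) follows from $u_a<0\le u_b$. The same paper gives counterexamples with $u_a=0$ and with $u_b<0$, and it leaves open whether the last part of (1.1) is needed.

The $H^1$-regularity of $\bar u$ is now known to be automatic, see [Wachsmuth, 2016, Lem. 4.4]. The sign condition on the bounds, however, is still used in later work such as [Christof and Wachsmuth, 2021, Thm. 2.8]. Alphonse et al. [2022] carry the approach over to quasi-variational inequalities. For weaker optimality systems, which need no sign condition, we refer to Schiela and Wachsmuth [2013], Harder and Wachsmuth [2018] and Rauls and Wachsmuth [2020].

Our aim is to determine when strong stationarity can fail. There are three main results.

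- Theorem 3.2 proves strong stationarity under the standing assumptions and a condition (CQ) which is strictly weaker than (1.1). In particular, the last part of (1.1) is superfluous.
- Theorem 5.2 shows that (CQ) is the weakest condition under which B-stationarity implies strong stationarity for all $j$, and expresses it through the active sets alone. This requires an operator of the form (2.1), $u_a<u_b$ and an open inactive set. If $u_b\ge0$, the same is true for local minimizers.
- Theorem 6.3 gives a necessary and sufficient condition on the data in the cases $u_a\ge0$ and $u_b<0$. It requires the regularity, non-degeneracy and connectedness stated in Assumption 6.2, and it is checked by solving one obstacle problem.

For instance, let $\mathcal A=-\Delta$ on a planar Lipschitz domain with connected boundary, and let $f$, $\psi>0$ and $u_a<u_b$ be real constants. Then all local minimizers are strongly stationary, whatever the signs of the bounds, provided that the admissible control of least norm differs from $-f$ (Corollary 6.4).

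The sufficiency proof adapts a finite-dimensional idea, namely to compare the multipliers of two convex branches of the linearized problem, see Benko and Gfrerer [2017]. Condition (CQ) is related to the partial MPEC-LICQ of Ye [2005], but it involves only a part of the biactive set. Asking for the weakest condition which works for all objectives goes back to Gould and Tolle [1971]. Our converse and our conditions on the data rest on unique continuation. For a different bilevel problem, an observability assumption serves as a constraint qualification in Clason et al. [2026].

Section 2 collects tools from capacity theory, and Section 3 proves the sufficiency of (CQ). Section 4 studies the sets on which the adjoint state may be non-unique. They lead to the characterization in Section 5 and to the conditions on the data in Section 6. Examples follow in Section 7. Appendix A concerns the biactive set in the plane.

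### Notation

We write $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-1}(\Omega)$ and $H_0^1(\Omega)$, $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and $v^\pm=\max\{\pm v,0\}$. Functions in $H^1(\Omega)$ are taken quasi-continuous. Relations between sets hold up to capacity zero, and "q.e." means quasi-everywhere. The set of admissible controls is $U_{\rm ad}$, and

$$
\Pi(v):=\max\{u_a,\min\{u_b,v\}\},\qquad m:=\Pi(0).
$$

Thus $m$ is the admissible control of least norm.

For $u\in L^2(\Omega)$, let $S(u)$ be the state and $\xi(u)=u+f-\mathcal AS(u)$ the multiplier, which is a non-negative measure. We put

$$
w(u):=\psi-S(u),\qquad A(u):=\{w(u)=0\},\qquad I(u):=\Omega\setminus A(u).
$$

The measure $\xi(u)$ is concentrated on $A(u)$ and does not charge sets of capacity zero. By [Wachsmuth, 2014, Lem. 3.1, Lem. A.5], there is a quasi-closed set $A_s(u)\subset A(u)$ such that

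$$
V(u):=\{v\in H_0^1(\Omega):v=0\text{ q.e. on }A_s(u)\}=\{v\in H_0^1(\Omega):v=0\ \ \xi(u)\text{-a.e.}\}.
$$

Finally, $B(u):=A(u)\setminus A_s(u)$ and

$$
V_0(u):=\{v\in V(u):v=0\text{ q.e. on }B(u)\},\qquad
\mathcal K(u):=\{v\in V(u):v\le0\text{ q.e. on }B(u)\}.
$$

At a fixed control $\bar u\in U_{\rm ad}$ we omit the argument of these sets and write $\bar y,\bar\xi,\bar w$. The tangent cone of $U_{\rm ad}$ at $\bar u$ in $L^2(\Omega)$ is $T$. Polar cones and annihilators are marked by $\circ$ and $\perp$.

### Strong stationarity

The control $\bar u$ is *strongly stationary* if there is $p\in H_0^1(\Omega)$ with

$$
-p\in\mathcal K,\qquad \mu:=-\mathcal A^\star p-j'(\bar y)\in\mathcal K^\circ,\qquad \nu:=p-\alpha\bar u\in T^\circ. \tag{1.2}
$$

This is system (1.3) of Wachsmuth [2014]. The last condition is equivalent to $\bar u=\Pi(p/\alpha)$.

By Mignot [1976], $S$ is directionally differentiable. For $h\in H^{-1}(\Omega)$, the derivative $v=S'(\bar u;h)$ is the unique solution of

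$$
v\in\mathcal K,\qquad\eta:=h-\mathcal Av\in\mathcal K^\circ,\qquad\langle\eta,v\rangle=0, \tag{1.3}
$$

and it depends Lipschitz continuously on $h$. We call $\bar u$ *B-stationary* if

$$
\langle j'(\bar y),S'(\bar u;h)\rangle+\alpha(\bar u,h)\ge0\qquad\text{for all }h\in T. \tag{1.4}
$$

Local minimizers are B-stationary, see [Wachsmuth, 2014, Sec. 3].

## 2. Tools from capacity theory

We use the following known facts.

- **(F1)** A quasi-continuous function which is non-negative a.e. on a quasi-open set is non-negative q.e. on it [Wachsmuth, 2014, Lem. 2.3]. In particular, quasi-open sets of measure zero have capacity zero.
- **(F2)** Every quasi-open set $O\subset\Omega$ equals $\{\zeta_O>0\}$ for some $\zeta_O\in H_0^1(\Omega)$ with $0\le\zeta_O\le1$. Convergent sequences in $H_0^1(\Omega)$ have q.e. convergent subsequences. See [Harder and Wachsmuth, 2018, Sec. 3].
- **(F3)** If $O\subset\Omega$ is open, then $H_0^1(O)$ consists of those $v\in H_0^1(\Omega)$ which vanish q.e. outside $O$ [Heinonen et al., 1993, Thm. 4.5]. Hence $v\chi_D\in H_0^1(O)$ for every such $v$ and every union $D$ of components of $O$.

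**Lemma 2.1.** Let $D\subset\Omega$ be open and connected, and let $\theta\in H^1(\Omega)$ be non-zero q.e. on $D$. Then $\theta>0$ q.e. on $D$ or $\theta<0$ q.e. on $D$.

*Proof.* By the one-dimensional Sobolev inequality, the projection of a set onto a coordinate hyperplane has outer measure at most a constant times the capacity of the set. Hence $\theta$ is continuous and non-zero on almost every segment in $D$ parallel to a coordinate axis. The function $\chi_{\{\theta>0\}}$ is constant on these segments, so its distributional gradient vanishes in $D$. It is therefore constant a.e. on $D$, and (F1) gives the claim. ∎

Section 3 needs only the standing assumptions. In the rest of the present section, and from Section 4 on, we suppose that

$$
\mathcal Av=-\operatorname{div}(M\nabla v),\qquad M\text{ symmetric, Lipschitz and uniformly positive definite}. \tag{2.1}
$$

We then write $a(v,\varphi)=\int_\Omega M\nabla v\cdot\nabla\varphi\,\mathrm dx$, which also defines $\mathcal Av$ for $v\in H^1(\Omega)$. For these operators, $S$ is order preserving by the comparison principle.

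The next two lemmas are versions of Kato's inequality and of the strong maximum principle. For the latter, compare Brezis and Ponce [2003]. We prove them in the form in which they are used.

**Lemma 2.2.** Let $0\le w\in H^1(\Omega)$, $0\le\zeta\in H_0^1(\Omega)$ and $\zeta_k=\min\{\zeta,kw\}$. Then $\limsup_{k\to\infty}a(w,\zeta-\zeta_k)\le0$.

*Proof.* Since $\nabla w=0$ a.e. on $\{w=0\}$,

$$
a(w,\zeta-\zeta_k)=\int_{\{kw<\zeta\}}M\nabla w\cdot(\nabla\zeta-k\nabla w)\,\mathrm dx\le\int_{\{0<kw<\zeta\}}M\nabla w\cdot\nabla\zeta\,\mathrm dx.
$$

The right-hand side tends to zero by dominated convergence. ∎

**Lemma 2.3.** Let $O$ be quasi-open, let $0\le w\in H^1(\Omega)$, and let $\rho\in L^2(\Omega)$ be positive a.e. on $O$. Suppose that $a(w,\varphi)\ge(\rho,\varphi)$ for all $0\le\varphi\in H_0^1(\Omega)$ vanishing q.e. outside $O$. Then $w>0$ q.e. on $O$.

*Proof.* Let $\zeta=\zeta_O$ and

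$$
X_\varepsilon=\|\zeta\nabla w\|_{L^2(\{w<\varepsilon\})},\qquad Y_\varepsilon=\|\nabla\zeta\|_{L^2(\{0<w<\varepsilon\})}.
$$

Note that $Y_\varepsilon\to0$ as $\varepsilon\searrow0$. The test function $\zeta^2(1-w/\varepsilon)^+$ gives

$$
\int_{\{w=0\}}\rho\,\zeta^2\,\mathrm dx+\frac\lambda\varepsilon X_\varepsilon^2\le CX_\varepsilon Y_\varepsilon,
$$

where $\lambda,C>0$ depend only on $M$. Thus $X_\varepsilon/\varepsilon\to0$, and $\zeta=0$ a.e. on $\{w=0\}$. Consequently $\nabla\zeta=0$ a.e. on this set, and

$$
\big\|\nabla\big(\zeta(1-w/\varepsilon)^+\big)\big\|_{L^2(\Omega)}\le Y_\varepsilon+X_\varepsilon/\varepsilon\to0.
$$

The functions $\zeta(1-w/\varepsilon)^+$ equal $\zeta$ q.e. on $\{w=0\}$. By (F2), $\zeta=0$ q.e. there. ∎

## 3. Linearization and a sufficient condition

We first show that each of the two sign conditions on $p$ and $\mu$ in (1.2) can be satisfied separately.

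**Lemma 3.1.** Let $\bar u$ be B-stationary. Then there are $p_1,p_2\in V$ such that, with $\mu_i=-\mathcal A^\star p_i-j'(\bar y)$,

$$
\bar u=\Pi(p_i/\alpha),\quad\mu_i\in V_0^\perp\quad(i=1,2),\qquad\mu_1\in\mathcal K^\circ,\qquad-p_2\in\mathcal K.
$$

In particular, $\bar u\in H^1(\Omega)$, and the projection formulas hold q.e.

*Proof.* Put $g=j'(\bar y)$, and let $L$ be a Lipschitz constant of $h\mapsto\langle g,S'(\bar u;h)\rangle$ on $H^{-1}(\Omega)$. Let $C$ be one of the convex cones

$$
C_1=\mathcal K\times V^\perp,\qquad C_2=V_0\times\mathcal K^\circ.
$$

Since $V_0\subset\mathcal K\subset V$, system (1.3) shows that $v=S'(\bar u;\mathcal Av+\eta)$ for all $(v,\eta)\in C$. Together with (1.4), this yields

$$
\langle g,v\rangle+\alpha(\bar u,h)+L\|\mathcal Av+\eta-h\|_{H^{-1}}\ge0\qquad\text{for all }(v,\eta)\in C,\ h\in T.
$$

Hence

$$
\sigma(k):=\inf_{(v,\eta)\in C,\ h\in T}\Big\{\langle g,v\rangle+\alpha(\bar u,h)+L\|k+\mathcal Av+\eta-h\|_{H^{-1}}\Big\}
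$$

satisfies $|\sigma(k)|\le L\|k\|_{H^{-1}}$. It is sublinear because $C\times T$ is a convex cone. The Hahn–Banach theorem provides $p\in H_0^1(\Omega)$ with $\langle k,p\rangle\le\sigma(k)$ for all $k\in H^{-1}(\Omega)$. Choosing $k=h-\mathcal Av-\eta$, we find

$$
(p-\alpha\bar u,h)+\langle-\mathcal A^\star p-g,v\rangle-\langle\eta,p\rangle\le0\qquad\text{for all }(v,\eta)\in C,\ h\in T.
$$

The three variables can be varied separately. In both cases we get $p-\alpha\bar u\in T^\circ$. For $C_1$ we obtain $\mu_1\in\mathcal K^\circ\subset V_0^\perp$ and $p_1\in V$. For $C_2$ we obtain $\mu_2\in V_0^\perp$ and $-p_2\in\mathcal K^{\circ\circ}=\mathcal K$. The last assertion follows from (F1). ∎

For a B-stationary control we can now define the *exceptional set*

$$
E:=B\cap\big(\{\bar u=u_a\ge0\}\cup\{\bar u=u_b<0\}\big)
$$

and the space

$$
Z:=\big\{z\in V:\ \mathcal A^\star z\in V_0^\perp,\ \ z=0\text{ q.e. on }\{u_a<\bar u<u_b\}\big\}.
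$$

Neither depends on $j$, and $\bar u=m$ q.e. on $E$. Our condition reads

$$
z=0\ \text{ q.e. on }E\qquad\text{for all }z\in Z. \tag{CQ}
$$

**Theorem 3.2.** Let $\bar u$ be B-stationary, for instance a local minimizer of (P). If (CQ) holds, then $\bar u$ is strongly stationary.

*Proof.* Take $p_1,p_2$ from Lemma 3.1. Both equal $\alpha\bar u$ q.e. on $\{u_a<\bar u<u_b\}$, so $z=p_2-p_1\in Z$. It suffices to show that $N:=B\cap\{p_1<0\}$ has capacity zero, because $p_1$ then solves (1.2).

At q.e. point of $N$ we have $p_1<0\le p_2$, and the monotonicity of $\Pi$ gives $\bar u=m$. The inequalities $u_a<0\le u_b$ cannot hold at such a point, since they would imply $\bar u=\Pi(p_1/\alpha)<0=m$. Hence $N\subset E\cap\{z>0\}$. This set has capacity zero by (CQ). ∎

The first two parts of (1.1) imply $\operatorname{cap}(E)=0$, and therefore (CQ). Moreover, $\nu=p-\alpha\bar u$ lies in $H_0^1(\Omega)$ whenever $\bar u$ does. Thus Theorem 3.2 contains [Wachsmuth, 2014, Thm. 5.2] and shows that its hypothesis on $A_s$ can be omitted.

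## 4. Cells

In this section and the next, $\bar u$ is B-stationary for some observation term $j_0$.

**Assumption 4.1.** The operator has the form (2.1), $u_a<u_b$ holds q.e., and $I$ is open after modification on a set of capacity zero.

The last requirement holds if $\bar y$ and $\psi$ are continuous. For operators (2.1) we have the following unique continuation property: a weak solution of $\mathcal Az=0$ on a connected open set either vanishes identically or is non-zero a.e. This follows from Garofalo and Lin [1986], where dimensions below three are covered by adding dummy variables.

**Definition 4.2.** A quasi-open set $O\subset\Omega\setminus A_s$ is a *lower cell* if $\bar u=u_a$ q.e. on $O$ and every component of $I$ is either contained in $O$ or disjoint from $O$. An *upper cell* is defined in the same way with $u_b$. A *cell* is a lower or an upper cell.

Cells are the sets which carry the elements of $Z$.

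**Lemma 4.3.** Let Assumption 4.1 hold.

(a) For each cell $O$ there is $z\in Z$ with $z\ge0$ and $O\cap A\subset\{z>0\}\subset O$.

(b) For each $z\in Z$, the set $\{z\ne0\}$ lies in the union of a lower and an upper cell.

*Proof.* (a) Let $\zeta_0$ be the $a$-orthogonal projection of $\zeta_O$ onto $V_0$, and put $z=\zeta_O-\zeta_0$. Then $z\in V$, $\mathcal Az\in V_0^\perp$ and $z=\zeta_O$ q.e. on $A$. Hence $z^-\in V_0$, and $a(z,z^-)=0$ gives $z\ge0$.

If $D$ is a component of $I$ disjoint from $O$, then $z\chi_D=-\zeta_0\chi_D\in V_0$ by (F3). From $a(z,z\chi_D)=0$ we get $z=0$ q.e. on $D$. This proves the inclusions. Since $\bar u$ equals a bound on $O$, we have $z\in Z$.

(b) Let $D$ be a component of $I$ on which $z\not\equiv0$. By unique continuation, $z\ne0$ a.e. on $D$. The quasi-open set $D\cap\{u_a<\bar u<u_b\}$ thus has measure zero, and hence capacity zero. If both bounds are finite, Lemma 2.1 applied to $2\bar u-u_a-u_b$ shows that

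$$
\bar u=u_a\ \text{ q.e. on }D\qquad\text{or}\qquad\bar u=u_b\ \text{ q.e. on }D. \tag{4.1}
$$

If a bound is infinite, (4.1) is immediate.

Let $O_a$ be the union of $\{z\ne0\}\cap\{\bar u<u_b\}$ with all components of $I$ on which $\bar u=u_a$ q.e. This set is quasi-open and disjoint from $A_s$, and $\bar u=u_a$ on it. By (4.1) it is a lower cell. Exchanging the bounds gives an upper cell $O_b$, and $\{z\ne0\}\subset O_a\cup O_b$. ∎

The next lemma shows that a lower cell yields a linear functional which is minimized by $\bar y$ over all reachable states.

**Lemma 4.4.** Let Assumption 4.1 hold, let $O$ be a lower cell, and let $z$ be as in Lemma 4.3(a). Then

$$
a(z,S(u)-\bar y)\ge0\qquad\text{for all }u\in U_{\rm ad}.
$$

*Proof.* Put $v=S(u)-\bar y$. Since $v\le0$ q.e. on $A$, we have $v^+\in V_0$ and $a(z,v^+)=0$.

The function $z_k=\min\{z,kv^-\}$ vanishes $\bar\xi$-a.e. because $z\in V$. It vanishes $\xi(u)$-a.e. because $v\ge0$ q.e. on $A(u)$. It also vanishes on $\{v>0\}$ and outside $O$. Therefore

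$$
-a(v^-,z_k)=a(v,z_k)=(u-\bar u,z_k)=(u-u_a,z_k)\ge0.
$$

Lemma 2.2 now gives $a(v^-,z)\le0$, and the claim follows. ∎

In an upper cell, admissible directions cannot create a contact force.

**Lemma 4.5.** Let Assumption 4.1 hold and let $O$ be an upper cell. Let $h\in T$, and let $(v,\eta)$ solve (1.3). Then $\langle\eta,\zeta\rangle\le0$ for all $0\le\zeta\in H_0^1(\Omega)$ vanishing q.e. outside $O$.

*Proof.* We have $h\le0$ a.e. on $O$. The functional $\eta\in\mathcal K^\circ$ vanishes on $V_0$ and is non-negative on the non-negative elements of $V$.

Since $v^+\in V_0$, (F3) gives $\varphi:=v^+\chi_{O\cap I}\in V_0$. Hence $a(\varphi,\varphi)=a(v,\varphi)=(h,\varphi)\le0$. It follows that $v^+=0$ on $O$.

Next, $\langle\eta,v^-\rangle=\langle\eta,v^+\rangle-\langle\eta,v\rangle=0$. For $\zeta_k=\min\{\zeta,kv^-\}$ this implies $\langle\eta,\zeta_k\rangle=0$. Consequently,

$$
\langle\eta,\zeta\rangle=\langle\eta,\zeta-\zeta_k\rangle=(h,\zeta-\zeta_k)+a(v^-,\zeta-\zeta_k)\le a(v^-,\zeta-\zeta_k).
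$$

Lemma 2.2 completes the proof. ∎

## 5. Characterization of strong stationarity

To rule out strong stationarity we use the following test.

**Lemma 5.1.** Let (2.1) hold, and let $\hat p\in V$ solve $a(\hat p,v)=-\langle j'(\bar y),v\rangle$ for all $v\in V$. If $\bar u$ is strongly stationary for $j$, then $\hat p\ge0$ q.e. on $B$.

*Proof.* Let $p$ solve (1.2). For $0\le v\in V$ we have $a(\hat p-p,v)=\langle\mu,v\rangle\ge0$. The choice $v=(p-\hat p)^+$ gives $\hat p\ge p$. Moreover, $p\ge0$ q.e. on $B$. ∎

**Theorem 5.2.** Let $\bar u$ be B-stationary for some $j_0$, and let Assumption 4.1 hold. Then the following are equivalent.

(i) The control $\bar u$ is strongly stationary for every $j$ for which it is B-stationary.

(ii) Condition (CQ) holds.

(iii) Every cell $O$ satisfies $\operatorname{cap}(O\cap E)=0$.

If $u_b\ge0$ q.e. and $\bar u$ is a local minimizer for $j_0$, they are also equivalent to the following.

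(iv) The control $\bar u$ is strongly stationary for every $j$ for which it is a local minimizer.

*Proof.* Lemma 4.3 gives (ii)⇔(iii). Theorem 3.2 gives (ii)⇒(i), and (i)⇒(iv) is clear. For the remaining implications, let $O$ be a cell with $\operatorname{cap}(O\cap E)>0$.

*Case 1: $O$ is a lower cell.* Take $z$ from Lemma 4.3(a) and set $j_t=j_0+t\,a(z,\cdot)$ for $t\in\mathbb N$. Lemma 4.4 implies $a(z,S'(\bar u;h))\ge0$ for $h\in U_{\rm ad}-\bar u$. By homogeneity and continuity, this extends to $h\in T$. Hence $\bar u$ is B-stationary for $j_t$. Lemma 4.4 also shows that $\bar u$ is a local minimizer for $j_t$ if it is one for $j_0$.

The function of Lemma 5.1 for $j_t$ is $\hat p_t=\hat p_0-tz$. Since $z>0$ q.e. on $O\cap E$, countable subadditivity of the capacity gives a $t$ with $\operatorname{cap}(B\cap\{\hat p_t<0\})>0$. Thus $\bar u$ is not strongly stationary for $j_t$.

*Case 2: $O$ is an upper cell.* Since $u_a<u_b$, we have $u_b<0$ q.e. on $O\cap E$. In particular, this case does not occur if $u_b\ge0$, and we only have to disprove (i).

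Let $p_2$ be given by Lemma 3.1 for $j_0$. Then $p_2\ge\alpha u_b$ q.e. on $O$. For $t\in\mathbb N$, define

$$
\zeta=\min\{t\zeta_O,(p_2-\alpha u_b)^+\},\qquad p=p_2-\zeta\in V,\qquad j=-a(p,\cdot).
$$

We have $p=p_2$ outside $O$ and $p=\max\{p_2-t\zeta_O,\alpha u_b\}$ on $O$. Hence $\bar u=\Pi(p/\alpha)$. For $h\in T$ and $(v,\eta)$ as in (1.3),

$$
\langle j'(\bar y),v\rangle+\alpha(\bar u,h)=-(p-\alpha\bar u,h)+\langle\eta,p_2\rangle-\langle\eta,\zeta\rangle\ge0.
$$

Here we used $p-\alpha\bar u\in T^\circ$, $-p_2\in\mathcal K$ and Lemma 4.5. So $\bar u$ is B-stationary for $j$.

For this $j$ we have $\hat p=p$. If $t$ is large, $p$ is negative on a subset of $O\cap E$ of positive capacity. By Lemma 5.1, $\bar u$ is not strongly stationary. ∎

In Case 2 we do not claim that $\bar u$ is a local minimizer for the constructed $j$. In the setting of Theorem 6.3 below, we obtain global minimizers for both kinds of cells.

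## 6. Conditions on the data

Let (2.1) hold and put $u_\psi:=\mathcal A\psi-f$. This is the control which holds the state on the obstacle without any contact force. The state equation becomes

$$
\mathcal Aw(u)=u_\psi-u+\xi(u). \tag{6.1}
$$

Our first criterion relaxes $u_a<0\le u_b$ pointwise.

**Proposition 6.1.** Let (2.1) hold, and let $u_\psi\ge\omega$ in $H^{-1}(\Omega)$ for some $\omega\in H^1(\Omega)$. Suppose that at q.e. point we have $u_a<0\le u_b$ or $m<\omega$. Then every B-stationary control is strongly stationary.

*Proof.* By (6.1) and Lemma 2.3, $\bar w>0$ q.e. on the quasi-open set $\{\bar u<\omega\}$. On $E$ we have both $\bar w=0$ and $\bar u=m<\omega$. Hence $\operatorname{cap}(E)=0$, and Theorem 3.2 applies. ∎

We now allow $m>u_\psi$. In this situation $E$ may have positive capacity, and the cells become decisive.

**Assumption 6.2.**

(a) The set $\Omega$ is a Lipschitz domain, (2.1) holds, and $\psi\in C(\overline\Omega)$. The functions $u_\psi$ and $m$ are bounded and continuous on $\Omega$. If $n\ge4$, both bounds belong to $L^\infty(\Omega)$.

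(b) We have $u_a<u_b$ q.e. Moreover, either $u_a\ge0$ q.e., so that $m=u_a$, or $u_b<0$ q.e., so that $m=u_b$.

(c) We have $m\ne u_\psi$ a.e.

(d) The set $G:=\{x\in\Omega:u_\psi(x)>m(x)\}\cup\{x\in\partial\Omega:\psi(x)>0\}$ is connected or empty.

For example, (c) and (d) hold if $m>u_\psi$ in $\Omega$, $\partial\Omega$ is connected and $\psi>0$ on $\partial\Omega$.

We recall the standard regularity which follows from (a). Let $u\in U_{\rm ad}$, so that $u\in L^s(\Omega)$ for some $s\ge2$ with $s>n/2$. Test (6.1) with $\zeta-\min\{\zeta,kw(u)\}$, where $0\le\zeta\in H_0^1(\Omega)$. Lemma 2.2 then yields the Lewy–Stampacchia inequality $0\le\xi(u)\le(u-u_\psi)\chi_{A(u)}$. Thus $\mathcal Aw(u)\in L^s(\Omega)$. By [Gilbarg and Trudinger, 2001, Thms. 8.8, 8.22, 8.27], we have $w(u)\in H^2_{\rm loc}(\Omega)\cap C(\overline\Omega)$ and $w(u)=\psi$ on $\partial\Omega$. The first and second derivatives of $w(u)$ vanish a.e. on $A(u)$. Therefore

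$$
\xi(u)=(u-u_\psi)\chi_{A(u)},\qquad\mathcal Aw(u)=(u_\psi-u)\chi_{I(u)}. \tag{6.2}
$$

In particular, Assumption 6.2 implies Assumption 4.1 at every admissible control.

**Theorem 6.3.** Under Assumption 6.2, the following are equivalent.

(i) For every $j$, all B-stationary controls are strongly stationary.

(ii) For every $j$, all local minimizers of (P) are strongly stationary.

(iii) $\operatorname{cap}(B(m))=0$.

Moreover, if $u_a\ge0$, every B-stationary control $\bar u\ne u_a$ is strongly stationary, whether or not (iii) holds.

*Proof.* The implication (i)⇒(ii) is clear. In Steps 1–3, let $\bar u$ be B-stationary but not strongly stationary. We show that (iii) fails, and that $\bar u=u_a$ if $u_a\ge0$.

*Step 1: splitting the state.* By Theorem 5.2, there is a cell $O$ with $\operatorname{cap}(O\cap E)>0$. Since $\bar u=m$ on $E$, Assumption 6.2(b) gives $\bar u=m$ q.e. on $O$.

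The function $\zeta_O\in V$ vanishes $\bar\xi$-a.e., whereas $\bar\xi=m-u_\psi\ne0$ a.e. on $O\cap A$. Hence $O\cap A$ has measure zero. By (F1), $O$ has positive measure. So the union $D$ of the components of $I$ contained in $O$ is not empty.

Put $w_0=\bar w\chi_D$ and $w_1=\bar w-w_0$. For $\varepsilon>0$, the function $(\bar w-\varepsilon)^+\chi_D$ locally equals either $(\bar w-\varepsilon)^+$ or $0$. Letting $\varepsilon\searrow0$ shows $w_0\in H^1(\Omega)$. Each $x\in\partial\Omega$ with $\psi(x)>0$ has a neighbourhood $U$ such that $U\cap\Omega$ is connected and contained in $I$. For this neighbourhood,

$$
w_0=\bar w\ \text{ on }U\cap\Omega\qquad\text{or}\qquad w_0=0\ \text{ on }U\cap\Omega. \tag{6.3}
$$

Together with $0\le w_0\le\bar w$, this gives $w_0\in C(\overline\Omega)$.

Let $0\le\zeta\in H_0^1(\Omega)$, $i\in\{0,1\}$ and $\zeta_k=\min\{\zeta,kw_i\}$. By (6.2), $a(w_i,\zeta_k)=a(\bar w,\zeta_k)=(u_\psi-\bar u,\zeta_k)$. Lemma 2.2 yields

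$$
a(w_i,\zeta)\le\int_{\{w_i>0\}}(u_\psi-\bar u)\,\zeta\,\mathrm dx .
$$

By (6.2), the sum of these two inequalities is an equality. Hence each of them is an equality, and

$$
\mathcal Aw_0=(u_\psi-m)\chi_D. \tag{6.4}
$$

*Step 2: identification of $w_0$.* The set $G\cap\{w_0=0\}$ is closed in $G$. It is also open in $G$. At boundary points this follows from (6.3). Near a point of $G\cap\Omega$, the function $w_0$ is a non-negative supersolution by (6.4), and the strong maximum principle applies. By Assumption 6.2(d), either $w_0=0$ on $G$ or $w_0>0$ on $G$.

In the first case, $w_0\in H_0^1(\Omega)$ and $\mathcal Aw_0\le0$. This forces $w_0=0$ and contradicts $D\ne\emptyset$.

Therefore $w_0>0$ on $G$. It follows that $w_0=\psi$ on $\partial\Omega$ and $m\ge u_\psi$ on $\Omega\setminus D$. By (6.4), $\psi-w_0$ solves the obstacle problem with control $m$. That is,

$$
w(m)=w_0,\qquad I(m)=D,\qquad\xi(m)=(m-u_\psi)\chi_{\Omega\setminus D}.
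$$

*Step 3: conclusion.* The function $\zeta_O$ vanishes a.e. outside $D$, and hence $\xi(m)$-a.e. So $O$ is disjoint from $A_s(m)$. Since $E\subset A\subset A(m)$, we obtain $O\cap E\subset B(m)$. Thus (iii) fails, which proves (iii)⇒(i).

Suppose in addition that $u_a\ge0$. Then $\bar u\ge m$, and therefore $\bar w\le w(m)=w_0\le\bar w$. Hence $I=D$, and $\bar u=m$ on $I$. On $A$ we have $\bar\xi\ge m-u_\psi>0$ a.e. The function $p_1\in V$ of Lemma 3.1 therefore vanishes a.e. on $A$, so $\bar u=\Pi(0)=m$ there as well. This proves the last assertion.

*Step 4: (ii)⇒(iii).* Suppose that $\operatorname{cap}(B(m))>0$. The control $\bar u=m$ is the global minimizer for $j_0=0$, and $O=\Omega\setminus A_s$ is a cell containing $B$.

If $u_a\ge0$, take $z$ from Lemma 4.3(a) and $j=a(z,\cdot)$. By Lemma 4.4, $m$ is a global minimizer for $j$.

If $u_b<0$, take $z=\min\{\zeta_O,-\alpha m\}\in V$ and again $j=a(z,\cdot)$. Each $u\in U_{\rm ad}$ satisfies $u\le m$, and hence $A(u)\subset A(m)$. By (6.2), $0\le\xi(u)\le\xi(m)$, so both multipliers annihilate $z$. Thus

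$$
j(S(u))-j(S(m))=(z,u-m)\ge-\alpha(m,u-m)\ge\frac\alpha2\|m\|_{L^2(\Omega)}^2-\frac\alpha2\|u\|_{L^2(\Omega)}^2.
$$

Again $m$ is a global minimizer for $j$.

In both cases $\hat p=-z$ is negative q.e. on $B$. By Lemma 5.1, $m$ is not strongly stationary. ∎

Condition (iii) is strict complementarity at $m$. For the Laplacian, it is equivalent to Gâteaux differentiability of $S$ at this single control, see [Rauls and Wachsmuth, 2020, Lem. 2.6]. For constant data it fails only exceptionally.

**Corollary 6.4.** Let $\Omega$ be a Lipschitz domain, let (2.1) hold, and let $u_\psi$ be constant. Suppose that $\psi\in C(\overline\Omega)$ and that $\{x\in\partial\Omega:\psi(x)>0\}$ is connected. Then there is an at most countable set $\Sigma\subset[u_\psi,\infty)$, depending only on $\Omega,\mathcal A,\psi,f$, with the following property. For all real constants $u_a<u_b$ with $m\notin\Sigma$, all $\alpha>0$ and all $j$, every B-stationary control is strongly stationary.

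If $n=2$, $\mathcal A=-\Delta$, $\partial\Omega$ is connected and $\psi>0$ on $\partial\Omega$, one can take $\Sigma=\{u_\psi\}$.

*Proof.* Let $\Sigma'=\{t>u_\psi:\operatorname{cap}(B(t))>0\}$ and $\Sigma=\Sigma'\cup\{u_\psi\}$. If $u_a<0\le u_b$ or $m<u_\psi$, Proposition 6.1 applies. All other cases with $m\notin\Sigma$ are covered by Theorem 6.3.

To see that $\Sigma'$ is countable, let $t<t'$ and $d=S(t')-S(t)\ge0$. Then $\mathcal Ad=t'-t-\xi(t')+\xi(t)$, and Lemma 2.3 gives $d>0$ q.e. outside $A_s(t')$. Since $d=0$ on $A(t)$, we get $A(t)\subset A_s(t')$ and hence $V(t')\subset V_0(t)$.

For $t\in\Sigma'$, (F2) shows $V_0(t)\ne V(t)$. Choose a unit vector in $V(t)$ orthogonal to $V_0(t)$. By the preceding inclusion, these vectors form an orthonormal family in the separable space $H_0^1(\Omega)$. So $\Sigma'$ is at most countable.

The planar statement is Lemma A.1. ∎

## 7. Examples

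In all examples, $\mathcal A=-\Delta$.

### 7.1. Strong stationarity without (1.1)

Let $\Omega$ be the unit disc, and let $\psi=1$, $f=0$, $u_a=5$ and $u_b=6$. Here $m=5\ne0=u_\psi$, so all local minimizers are strongly stationary by Corollary 6.4. On the other hand, the solution $5(1-|x|^2)/4$ of the Poisson equation with right-hand side $5$ exceeds the obstacle. Hence $\xi(u)\ne0$ for all $u\in U_{\rm ad}$, and the last part of (1.1) fails at every admissible control.

Next, let $\Omega=(-1,1)$, $\psi(x)=x^2$, $u_a=0$ and $u_b=+\infty$. Choose $0\le\bar u\in H_0^1(\Omega)$ which vanishes near $0$ but not identically, and put $f=-\bar u$. Then $\bar y=0$, $\bar\xi=0$, and $\bar u$ is B-stationary for $j_0=-\alpha\,a(\bar u,\cdot)$. The set $E=B=\{0\}$ has positive capacity, so the second part of (1.1) fails. A cell containing $0$ would contain both components of $I$, which is impossible because $\bar u\not\equiv0$. Hence (CQ) holds.

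### 7.2. Failure of strong stationarity

In both counterexamples of [Wachsmuth, 2014, Sec. 6], the whole domain is a cell and $E=\Omega$. Both are degenerate in the sense that $m=u_\psi$.

Failure is also possible under Assumption 6.2. On the unit disc, let

$$
\psi(x)=x_2^2+\big((|x_1|-\tfrac12)^+\big)^4,\qquad f=0,\qquad u_a=0,\qquad u_b=1.
$$

Then $u_\psi\le-2$ and $G=\partial\Omega$. We have $S(0)=0$ and $\xi(0)=0$, so $B(0)=[-\frac12,\frac12]\times\{0\}$ has positive capacity. By Theorem 6.3 and its proof, $\bar u=0$ is a global minimizer without being strongly stationary for a suitable linear $j$. For every $j$, all other local minimizers are strongly stationary.

## A. The biactive set in the plane

**Lemma A.1.** Let $\Omega\subset\mathbb R^2$ be a Lipschitz domain with connected boundary and let $\mathcal A=-\Delta$. Suppose that $\psi\in C(\overline\Omega)$ is positive on $\partial\Omega$ and that $u_\psi$ is constant. Then $\operatorname{cap}(B(t))=0$ for every constant $t>u_\psi$.

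*Proof.* We omit the argument $t$ and put $c=t-u_\psi$. By (6.2), $\Delta w=c\chi_I$ and $\xi=c\chi_A$. Hence $w\in C^1(\Omega)$, and $\nabla w=0$ on the compact set $A\subset\Omega$. Let $\Gamma=\partial A$ and identify $\mathbb R^2$ with $\mathbb C$. The function

$$
x\mapsto\bar x-\tfrac2c\big(\partial_1w(x)-\mathrm i\,\partial_2w(x)\big)
$$

is holomorphic in $I$, continuous on $I\cup\Gamma$, and equal to $\bar x$ on $\Gamma$. It is thus a Schwarz function. By [Sakai, 1991, Thm. 5.2], each non-isolated point $x_0\in\Gamma$ is the centre of a disc $U$ in which one of the following holds.

1. *Regular point:* $\Gamma\cap U$ is a regular analytic arc, with $I\cap U$ on exactly one side.
2. *Degenerate point:* $\Gamma\cap U$ is contained in a regular analytic arc, and $I\cap U=U\setminus\Gamma$.
3. *Double point:* $I\cap U$ has two components, bounded by two distinct regular analytic arcs which are tangent at $x_0$.
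4. *Cusp:* the situation is that of case 1, except that the arc has a cusp at $x_0$.

In cases 1, 3 and 4, all other points of $\Gamma$ near $x_0$ are regular. Hence the isolated points, double points and cusps form a countable set, which has capacity zero. Moreover, the set $\Gamma'$ of non-isolated degenerate points is closed.

We claim that $\Gamma'=\emptyset$. Near a point of $\Gamma'$, the set $A$ has measure zero, so $\Delta w=c$ and $w$ is real analytic. The zeros of $w$ accumulate on the arc from case 2, and thus $w$ vanishes on the whole arc. Consequently, $\Gamma'$ is a compact one-dimensional manifold without boundary. If it is not empty, it contains a Jordan curve. The interior of this curve lies in $\Omega$, because $\partial\Omega$ is connected. The non-negative subharmonic function $w$ then vanishes in this interior, which contradicts case 2.

Therefore q.e. point of $A$ is an interior point or a regular point, and $A$ has positive Lebesgue density there. Each $v\in V$ vanishes a.e. on $A$, since $\xi=c\chi_A$. Quasi-every point is a Lebesgue point of $v$ [Adams and Hedberg, 1996, Thm. 6.2.1], so $v=0$ q.e. on $A$. The choice $v=\zeta_{\Omega\setminus A_s}$ gives $\operatorname{cap}(B)=0$. ∎

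## References

D. R. Adams and L. I. Hedberg. *Function Spaces and Potential Theory*. Springer, Berlin, 1996.

A. Alphonse, M. Hintermüller, and C. N. Rautenberg. Optimal control and directional differentiability for elliptic quasi-variational inequalities. *Set-Valued and Variational Analysis*, 30, 2022. arXiv:2008.13586.

M. Benko and H. Gfrerer. On estimating the regular normal cone to constraint systems and stationarity conditions. *Optimization*, 66:61–92, 2017.

H. Brezis and A. C. Ponce. Remarks on the strong maximum principle. *Differential and Integral Equations*, 16:1–12, 2003.

C. Christof and G. Wachsmuth. On second-order optimality conditions for optimal control problems governed by the obstacle problem. *Optimization*, 70, 2021. arXiv:1906.09065.

C. Clason, A. Domínguez Corella, and J. Jauhiainen. Observability as a constraint qualification for a nonsmooth bilevel PDE-constrained problem. Preprint, 2026. arXiv:2610.21377.

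N. Garofalo and F.-H. Lin. Monotonicity properties of variational integrals, $A_p$ weights and unique continuation. *Indiana University Mathematics Journal*, 35:245–268, 1986.

D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, Berlin, 2001.

F. J. Gould and J. W. Tolle. A necessary and sufficient qualification for constrained optimization. *SIAM Journal on Applied Mathematics*, 20:164–172, 1971.

F. Harder and G. Wachsmuth. Comparison of optimality systems for the optimal control of the obstacle problem. *GAMM-Mitteilungen*, 40:312–338, 2018.

J. Heinonen, T. Kilpeläinen, and O. Martio. *Nonlinear Potential Theory of Degenerate Elliptic Equations*. Oxford University Press, 1993.

F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *Journal of Functional Analysis*, 22:130–185, 1976.

F. Mignot and J.-P. Puel. Optimal control in some variational inequalities. *SIAM Journal on Control and Optimization*, 22:466–476, 1984.

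A.-T. Rauls and G. Wachsmuth. Generalized derivatives for the solution operator of the obstacle problem. *Set-Valued and Variational Analysis*, 28, 2020. arXiv:1806.05052.

M. Sakai. Regularity of a boundary having a Schwarz function. *Acta Mathematica*, 166:263–297, 1991.

A. Schiela and D. Wachsmuth. Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints. *ESAIM: Mathematical Modelling and Numerical Analysis*, 47:771–787, 2013.

G. Wachsmuth. Strong stationarity for optimal control of the obstacle problem with control constraints. *SIAM Journal on Optimization*, 24:1914–1932, 2014.

G. Wachsmuth. Towards M-stationarity for optimal control of the obstacle problem with control constraints. *SIAM Journal on Control and Optimization*, 54:964–986, 2016.

J. J. Ye. Necessary and sufficient optimality conditions for mathematical programs with equilibrium constraints. *Journal of Mathematical Analysis and Applications*, 307:350–369, 2005.
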